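# A Short Proof of the Source Coding Theorem for Mismatched Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niesen, Shah, and Wornell characterized how badly a lossy source code for an i.i.d. source can perform under a single-letter distortion measure other than the one it was designed for. We give a short, self-contained proof of their theorem. The direct part is a pigeonhole argument and assumes, as they do, that some reconstruction letter has finite expected design distortion. The converse is one application of Jensen's inequality. Random codebooks, the chain rule, data processing, and convexity of mutual information are not needed. We also derive their formula for unconstrained rate, and its agreement with the large-rate limit, from a single chain of inequalities. This last result assumes in addition a separable metric reconstruction alphabet, distortion measures continuous in the reconstruction letter, and a design distortion level above the minimum.

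## I. Introduction

### A. Problem Formulation

A source code $f_n:\mathcal X^n\to\mathcal Y^n$ is built for a distortion measure $\rho$ and then judged by a second measure $\tilde\rho$. Suppose we are told only that

$$|f_n(\mathcal X^n)|\le e^{nR},\qquad \mathbb E\rho_n(X^n,f_n(X^n))\le D. \tag{1}$$

How large can $\mathbb E\tilde\rho_n(X^n,f_n(X^n))$ be? And what happens when the constraint on the rate is removed?

For i.i.d. sources and single-letter distortion measures, Niesen, Shah, and Wornell answered the first question in [1, Theorems 1 and 2] and the second in [1, Theorem 3]. We prove all three theorems from elementary measure theory, without appealing to any coding theorem.

### B. Related Work

The only earlier proofs of these theorems that we know are those of [1]. There, the direct part modifies Gallager's random coding argument [2, Lemma 9.3.1 and Theorem 9.6.2]. The converse invokes a coding theorem for classes of distortion measures, and then uses concavity in the rate to remove a right limit. The unconstrained case uses Lagrange duality over measures and two separate compactness constructions.

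In [3] and [4], simpler direct proofs are given for ordinary lossy source coding, and these could be adapted to the present problem. The first rests on a soft covering lemma. The second rests on a Poisson representation, followed by derandomization and a conversion from variable to fixed length. The argument below needs none of these steps.

Our direct part belongs instead to the tradition of Feinstein's maximal codes [5], and we claim no novelty for the use of maximality in source coding. In [6, Chapter 7], the finite-alphabet rate-distortion theorem is derived from a maximal code for the backward channel. In [7], codes are built from disjoint pieces of distortion balls, ordered by probability. Direct theorems for general sources without random coding are also the subject of the thesis [8]. The version used here needs no auxiliary channel code and no ordering of the pieces, and it handles both distortion measures at once.

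In the converses of [9] and [10], a tilted density associated with the rate-distortion optimizer is summed over the codewords. We borrow the summation, but apply it to the density of the code's own averaged distribution, so that no optimizer is required. This replaces the entropy bound, the chain rule, and the convexity step of the textbook converse.

In [11], duality for Wasserstein robust optimization is reduced to concavity in one real variable and an interchange of supremum and expectation. We use this idea for the unconstrained case. Applying it only to finite-valued reconstructions gives the large-rate limit at no extra cost.

### C. Outline of Results

- Theorem 1 is the direct part. We pack as many disjoint source sets as possible, each of probability at least $2e^{-nR}$ and each served by one codeword. The remainder has vanishing probability.
- Theorem 2 is the converse. It holds at every blocklength, without the right limit in the rate that appears in [1].
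- Theorem 3 treats unconstrained rate, under the continuity and strict feasibility assumptions stated there. The finiteness assumption made in [1] for the large-rate limit is not needed.

### D. Organization

Section II states the results, Section III proves them, and Section IV concludes.

## II. Main Results

The alphabets $\mathcal X,\mathcal Y$ are measurable spaces with measurable singletons. This includes $\mathbb R^m$, the setting of [1]. The source is i.i.d. with distribution $P$. The distortion measures $\rho,\tilde\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ are measurable, and

$$\rho_n(x^n,y^n)\triangleq\frac1n\sum_{i=1}^n\rho(x_i,y_i),$$

with $\tilde\rho_n$ defined likewise. Codes are deterministic measurable maps. Logarithms are natural, and rates and distortion levels are finite unless $\infty$ is written.

Let $\mathcal Q$ be the set of distributions on $\mathcal X\times\mathcal Y$ with first marginal $P$. If $Q\in\mathcal Q$ has a density $q$ with respect to $P\times Q_{\mathcal Y}$, its mutual information is $I(Q)\triangleq\mathbb E_Q\log q\ge0$. Otherwise $I(Q)\triangleq\infty$. With $\sup\emptyset\triangleq-\infty$, define

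$$\mathsf D_{\rho,\tilde\rho}(R,D)\triangleq\sup\{\mathbb E_Q\tilde\rho:\ Q\in\mathcal Q,\ I(Q)\le R,\ \mathbb E_Q\rho\le D\}.$$

### A. Constrained Rate

**Theorem 1.** *Assume that $\mathbb E_P\rho(X,y_0)<\infty$ for some $y_0\in\mathcal Y$, and that*

$$0\le\tilde D<\lim_{\delta\downarrow0}\mathsf D_{\rho,\tilde\rho}(R-\delta,D-\delta).$$

*Then for all sufficiently large $n$ there is a code $f_n$ satisfying* (1) *and*

$$\mathbb E\tilde\rho_n(X^n,f_n(X^n))\ge\tilde D.$$

*Remark.* In [1, Theorem 1], the rates of the codes are also written as converging. For $\mathcal X=\mathcal Y=\mathbb R^m$ this can always be arranged. Enlarge the range of $f_n$ to a set of exactly $\lfloor e^{nR}\rfloor$ words, and redefine $f_n$ on that many source words of probability zero so as to map them onto this set. Such source words exist because $P$ has at most countably many atoms. No expectation changes, and the rates converge to $R$.

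**Theorem 2.** *For every $n$, every code $f_n$ satisfying* (1) *has*

$$\mathbb E\tilde\rho_n(X^n,f_n(X^n))\le\mathsf D_{\rho,\tilde\rho}(R,D).$$

Thus $\mathsf D_{\rho,\tilde\rho}(R,D)$ is always a valid guarantee. When a letter $y_0$ as in Theorem 1 exists, it is the best guarantee up to an arbitrarily small change in $R$ and $D$.

In [1, Theorem 2], the bound is $\mathsf D_{\rho,\tilde\rho}(R+,D)$, improved to $\mathsf D_{\rho,\tilde\rho}(R,D)$ when $R$ exceeds the rate-distortion function at $D$. Since $\mathsf D_{\rho,\tilde\rho}$ is nondecreasing in $R$, Theorem 2 contains both statements. The two bounds can differ.

**Example 1.** Let $P$ be standard Gaussian, $\rho(x,y)=(x-y)^2$, and $\tilde\rho(x,y)=(x-y)^4$. If $I(Q)=0$ and $\mathbb E_Q\rho\le1$, then $Y=0$ almost surely. Hence $\mathsf D_{\rho,\tilde\rho}(0,1)=3$, which the all-zero code attains. In contrast, $\mathsf D_{\rho,\tilde\rho}(0+,1)=\infty$ by [1, Example 2]. $\Diamond$

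### B. Unconstrained Rate

For $\eta\ge0$, set

$$h_\eta(x)\triangleq\sup_{y\in\mathcal Y}\big(\tilde\rho(x,y)-\eta\rho(x,y)\big).$$

**Theorem 3.** *Assume that*

(i) *$\mathcal Y$ is a separable metric space with its Borel sets, and $\rho(x,\cdot)$ and $\tilde\rho(x,\cdot)$ are continuous for every $x$;*

(ii) *$\mathbb E_P\rho(X,y_0)<\infty$ for some $y_0\in\mathcal Y$;*

(iii) *$\inf_{Q\in\mathcal Q}\mathbb E_Q\rho<D<\infty$.*

*Then $\mathbb E_Ph_\eta$ is well defined for every $\eta\ge0$, and*

$$\lim_{R\to\infty}\mathsf D_{\rho,\tilde\rho}(R,D)=\mathsf D_{\rho,\tilde\rho}(\infty,D)=\min_{\eta\ge0}\big(\eta D+\mathbb E_Ph_\eta\big),$$

*where the common value may be $+\infty$.*

## III. Proofs

We first record two elementary facts about the density $q$.

Since $t\log(1/t)\le1/e$, the negative part of $\log q$ is $Q$-integrable. Hence $\log q$ is $Q$-integrable whenever $I(Q)<\infty$.

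Next, suppose that $Q_{\mathcal Y}$ has finite support. For $y$ in the support, let $q(\cdot,y)$ be the $P$-density of the probability measure $A\mapsto Q(A\times\{y\})/Q_{\mathcal Y}(\{y\})$. This measure is at most $P/Q_{\mathcal Y}(\{y\})$. For all other $y$, set $q(\cdot,y)=1$. We obtain a bounded version of $q$, and

$$I(Q)<\infty,\qquad \mathbb E_Pq(X,y)=1\quad\text{for every }y\in\mathcal Y. \tag{2}$$

Both coding theorems are proved using the function

$$q_n(x^n,y^n)\triangleq\prod_{i=1}^nq(x_i,y_i),$$

which is the density of $Q^n$ with respect to $P^n\times Q_{\mathcal Y}^n$.

### A. Proof of Theorem 1

By hypothesis, there are $Q\in\mathcal Q$ and $\delta>0$ with

$$I(Q)<R-\delta,\qquad \mathbb E_Q\rho<D-\delta,\qquad \mathbb E_Q\tilde\rho>\tilde D+\delta.$$

In particular, $R>0$ and $D-\delta>0$. Let

$$G\triangleq\big\{(x^n,y^n):\ q_n\le e^{n(R-\delta)},\ \ \rho_n\le D-\delta,\ \ \tilde\rho_n\ge\tilde D+\delta\big\},$$

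and write $G(y^n)\triangleq\{x^n:(x^n,y^n)\in G\}$. The weak law of large numbers gives $Q^n(G)\to1$. (If $\mathbb E_Q\tilde\rho=\infty$, apply it to a truncation of $\tilde\rho$.)

Call a measurable set $B\subset\mathcal X^n$ a *cell* if $P^n(B)\ge2e^{-nR}$ and $B\subset G(c)$ for some word $c\in\mathcal Y^n$. A family of disjoint cells has at most $e^{nR}/2$ members. Take such a family with the largest number of members, possibly none, and let $U$ be the complement of its union.

No set $U\cap G(y^n)$ is a cell, since it could otherwise be added to the family. Each of these sets therefore has probability below $2e^{-nR}$, and

$$\begin{aligned}
P^n(U)=Q^n(U\times\mathcal Y^n)
&\le Q^n(G^c)+\int\!\!\int_{U\cap G(y^n)}q_n(x^n,y^n)\,P^n(dx^n)\,Q_{\mathcal Y}^n(dy^n)\\
&\le Q^n(G^c)+e^{n(R-\delta)}\cdot2e^{-nR}\ \longrightarrow\ 0.
\end{aligned} \tag{3}$$

Let $f_n$ map each cell of the family to its word $c$, and map $U$ to $(y_0,\dots,y_0)$. For large $n$, this uses at most $e^{nR}/2+1\le e^{nR}$ words. Outside $U$ we have $(x^n,f_n(x^n))\in G$, so

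$$\mathbb E\tilde\rho_n(X^n,f_n(X^n))\ge(\tilde D+\delta)\big(1-P^n(U)\big).$$

On $U$, use the bound $\rho(x_i,y_0)\le b+(\rho(x_i,y_0)-b)^+$, where $b\ge0$. This gives

$$\mathbb E\rho_n(X^n,f_n(X^n))\le D-\delta+bP^n(U)+\mathbb E_P\big(\rho(X,y_0)-b\big)^+.$$

Fix $b$ so that the last term is less than $\delta$. By (3), both distortion requirements then hold for all large $n$. $\blacksquare$

### B. Proof of Theorem 2

Let $Y^n\triangleq f_n(X^n)$, and let $Q$ be the average of the distributions of the $n$ pairs $(X_i,Y_i)$. Then $Q\in\mathcal Q$, and

$$\mathbb E_Q\rho=\mathbb E\rho_n(X^n,Y^n)\le D,\qquad \mathbb E_Q\tilde\rho=\mathbb E\tilde\rho_n(X^n,Y^n).$$

It remains to show that $I(Q)\le R$.

The marginal $Q_{\mathcal Y}$ has finite support. By (2) and the independence of the $X_i$, we have $\mathbb Eq_n(X^n,c)=1$ for every fixed word $c$. Jensen's inequality now yields

$$nI(Q)=\mathbb E\log q_n(X^n,Y^n)\le\log\mathbb Eq_n(X^n,Y^n)\le\log\sum_{c\in f_n(\mathcal X^n)}\mathbb Eq_n(X^n,c)\le nR.\qquad\blacksquare$$

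### C. Proof of Theorem 3

Extend $y_0$ to a dense sequence $y_0,y_1,\dots$ in $\mathcal Y$. Given $\eta\ge0$ and $k\ge1$, let $g_k(x)$ maximize $\tilde\rho(x,y)-\eta\rho(x,y)$ over the list

$$\{y_0\}\cup\{y_j:\ j\le k,\ \rho(x,y_j)\le k\},$$

with ties going to the lowest index. The map $g_k$ is measurable and takes finitely many values. By (ii), $\mathbb E\rho(X,g_k(X))<\infty$.

As $k$ grows, the lists increase and exhaust the dense sequence. By (i), the maxima therefore increase to $h_\eta(x)$. They are bounded below by the integrable function $-\eta\rho(x,y_0)$. Hence $h_\eta$ is measurable, $\mathbb E_Ph_\eta$ is well defined, and monotone convergence gives

$$\mathbb E\tilde\rho(X,g_k(X))-\eta\,\mathbb E\rho(X,g_k(X))\ \uparrow\ \mathbb E_Ph_\eta. \tag{4}$$

Define

$$\varphi(t)\triangleq\sup\{\mathbb E_Q\tilde\rho:\ Q\in\mathcal Q,\ Q_{\mathcal Y}\text{ has finite support},\ \mathbb E_Q\rho\le t\}.$$

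For every $\eta\ge0$,

$$\varphi(D)\le\lim_{R\to\infty}\mathsf D_{\rho,\tilde\rho}(R,D)\le\mathsf D_{\rho,\tilde\rho}(\infty,D)\le\eta D+\mathbb E_Ph_\eta. \tag{5}$$

The first inequality follows from (2), the second from the definition, and the third from integrating $\tilde\rho\le\eta\rho+h_\eta$. It suffices to find one $\eta\ge0$ for which the right end of (5) is at most $\varphi(D)$. If $\varphi(D)=\infty$, any $\eta$ will do, so assume $\varphi(D)<\infty$.

The function $\varphi$ is nondecreasing. It is concave because mixtures preserve finite support. Applying (4) with $\tilde\rho$ replaced by $0$ and $\eta=1$ gives quantizers whose $\rho$-distortion tends to $\mathbb E_P\inf_y\rho(X,y)$, which is less than $D$ by (iii). Thus $\varphi(t)\ge0$ for some $t<D$. Consequently $\varphi$ has a supporting line at $D$: for some $\eta\ge0$,

$$\varphi(t)\le\varphi(D)+\eta(t-D)\qquad\text{for all }t\in\mathbb R.$$

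Construct $g_k$ with this $\eta$, and set $t_k\triangleq\mathbb E\rho(X,g_k(X))$. Then

$$\mathbb E\tilde\rho(X,g_k(X))-\eta t_k\le\varphi(t_k)-\eta t_k\le\varphi(D)-\eta D.$$

Letting $k\to\infty$ and using (4), we obtain $\eta D+\mathbb E_Ph_\eta\le\varphi(D)$. For this $\eta$, every inequality in (5) is an equality. $\blacksquare$

## IV. Conclusion

We reproved the single-letter characterization of mismatch distortion in [1] using one product density in two ways. Capping it shows that a largest family of disjoint cells leaves little of the source uncovered, and summing it over a codebook gives the converse. Under the assumptions of Theorem 3, one supporting line for finite-valued reconstructions then gives both the formula for unconstrained rate and the large-rate limit.
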